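# Rank-Stein Discrepancy: Patterns of Length Eleven Determine the Classical Archimedean Copulas

Claude

*Autonomous unpublished manuscript*

## Abstract

The Copula-Stein discrepancy of Aich and Aich (2025) is computed from a sample of the copula, but with unknown margins only the ranks of that sample are observed. We ask whether an Archimedean copula has a Stein discrepancy that ranks estimate without bias. A smooth Copula-Stein kernel never gives one. Using Stein operators that act on several observations at once, we construct one of order 11 for every Clayton, Gumbel, Frank, Joe and Ali–Mikhail–Haq copula. The law of the ranks of eleven observations therefore determines each of them among all copulas, singular ones included. For targets with full support the order is 11 in every dimension. A general theorem covers all generators that satisfy a Pearson-type equation, including 21 of the 22 families in Nelsen's list. We also show that associativity is a single linear equation in the pattern probabilities of length 11, and that a randomly chosen frailty copula has no rank discrepancy of any order. In combinatorial terms, the Mallows permuton is finitely forcible.

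## 1 Introduction

Much of the appeal of a kernel Stein discrepancy comes from its form. Its square is the mean of a fixed function of two observations, and this mean vanishes only at the target (Liu et al., 2016; Chwialkowski et al., 2016). Aich and Aich (2025) carry the construction over to copulas. For Archimedean targets they express the resulting Copula-Stein discrepancy (CSD) through the generator.

Their statistic needs an i.i.d. sample from the copula itself, which is available only when the margins are known. One can substitute normalized ranks, but the Stein identity is then no longer exact. If the data come in small groups, each with its own margins, the error does not even vanish asymptotically.

We therefore ask: *for which Archimedean copulas $C_0$ is there a function of the ranks of finitely many observations whose mean is zero under $C_0$ and positive under every other copula?* For independence, such functions are classical. For a Gumbel or Frank copula, whose formula is transcendental, it is not clear that one should exist. It would have to single out the copula by finitely many probabilities.

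We obtain the following results.

1. A CSD with a smooth kernel cannot both separate its target and have an unbiased rank estimator of its square (Proposition 5.1).
2. A four-point Stein identity characterizes associative copulas, with no regularity assumption (Theorem 6.1).
3. Every generator of Pearson type has a rank discrepancy, with an explicit bound on the order (Theorem 6.2).
4. Order 11 suffices for the five classical families (Theorem 6.3). Under full support the order does not grow with the dimension (Theorem B.1).
5. Some condition on the generator is necessary, even under complete monotonicity (Theorem 6.5).

Sections 2–4 contain related work, background and notation. Section 5 builds the operators, Section 6 states the main results, and Section 7 lists examples. Proofs are in Appendix A, and Appendix B treats higher dimensions.

## 2 Related Work

### 2.1 Rank statistics and finite forcibility

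Hoeffding (1948), Blum et al. (1961), Yanagimoto (1970) and Bergsma and Dassios (2014) characterize independence by rank statistics of finite order. In combinatorics, bivariate copulas are called permutons and arise as limits of permutations (Hoppen et al., 2013; Grübel, 2022). A permuton determined by finitely many pattern probabilities is called *finitely forcible*.

Král' and Pikhurko (2013) force the uniform permuton with patterns of length four. The closest earlier work is Glebov et al. (2015). They force every permuton with a piecewise polynomial distribution function, and two families made of infinitely many diagonal blocks. We use the device, common to these papers, of letting extra observations supply integration variables. That device already handles rational copulas such as Ali–Mikhail–Haq. I know of no earlier forcibility result for the Frank or Gumbel families, or for the class of associative copulas.

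### 2.2 Goodness-of-fit testing for copulas

Standard omnibus tests use the empirical copula (Genest et al., 2009), as does the associativity test of Bücher et al. (2012). Baringhaus and Grübel (2026) build tests from patterns of all lengths. Shih (1998) tests a concordance identity for the Clayton model, which rests on its constant cross-ratio (Oakes, 1989). Ghoudi et al. (1998) test a moment identity for extreme-value copulas. These two identities are necessary for the model but not sufficient.

### 2.3 Structure of Archimedean copulas

For smooth copulas, the criterion $\partial_1C/\partial_2C=\varphi'(u)/\varphi'(v)$ goes back to Abel (see Genest and MacKay, 1986). We read it as a detailed balance equation and borrow Kolmogorov's cycle criterion for reversibility. The function $\kappa$ below, and the conditional law behind Lemma 5.4(a), come from Genest and Rivest (1993).

## 3 Background: Copulas and Stein's Method

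### 3.1 Archimedean and associative copulas

Copulas are bivariate until Appendix B. A generator is a continuous, convex, strictly decreasing function $\varphi:(0,1]\to[0,\infty)$ with $\varphi(1)=0$. Its copula is $C(u,v)=\psi(\varphi(u)+\varphi(v))$, where $\psi$ is the inverse of $\varphi$, extended by zero. The copula determines $\varphi$ up to a positive factor. Convexity is automatic once this formula defines a copula (Nelsen, 2006, Theorem 4.1.4).

The *blocks* of a copula $C$ are the components of the open set $\{t:C(t,t)<t\}$. If $(U,V)\sim C$, then almost surely either $U$ and $V$ lie in the same block, or $U=V$ lies in no block. The rescaled law on a block $J$ is a copula $C_J$ whose only block is $(0,1)$.

A copula is *associative* if $C(C(u,v),w)=C(u,C(v,w))$. This holds if and only if every $C_J$ is Archimedean (Ling, 1965; Klement et al., 2000).

### 3.2 The Copula-Stein discrepancy

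For a target with density $c_0$, Aich and Aich (2025) apply the operator $g\mapsto\operatorname{div}g+g\cdot\nabla\log c_0$ to a reproducing kernel Hilbert space (RKHS). This gives a positive semidefinite kernel $k_{C_0}$ with
$$\mathrm{CSD}^2(C,C_0)=\iint k_{C_0}\,dC\,dC,\qquad \mathrm{CSD}(C_0,C_0)=0.$$
We use no other result from that paper.

## 4 Standing Assumptions and Notation

**Samples.** The points $Z_i=(U_i,V_i)$ are i.i.d. from an arbitrary copula $C$. We fix regular conditional distribution functions
$$p(u,v)=\Pr(V\le v\mid U=u),\qquad q(u,v)=\Pr(U\le u\mid V=v).$$
They equal $\partial_1C$ and $\partial_2C$ almost everywhere. We write $If(u)=\int_0^uf$.

**Generators.** Let $C$ be associative. On a block $J=(\ell,r)$, let $\varphi$ be the generator of $C_J$, transported affinely to $J$. On $J$ put
$$a=-1/\varphi',\qquad \kappa=a\varphi,$$
using right derivatives. The function $a$ is positive, nondecreasing and right-continuous on $J$. Off the blocks put $\kappa=0$. For the target $C_0$ we write $\varphi_0,a_0,\kappa_0$.

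**Rank functionals.** A *rank kernel* is a function of finitely many points that depends only on their coordinatewise ranks. A *rank functional of order $m$* is a map $C\mapsto\mathbb E_C\,h(Z_1,\dots,Z_m)$ with $h$ a rank kernel. Equivalently, it is a linear combination of the probabilities of the $m!$ permutation patterns of length $m$. A functional of order $m$ also has every larger order, and orders add under multiplication.

**Definition 4.1.** A *rank discrepancy* for $C_0$ is a nonnegative rank functional that vanishes at $C_0$ and at no other copula.

If one of order $m$ exists, the pattern probabilities of length $m$ determine $C_0$. Conversely, if they determine $C_0$, the sum of their squared deviations is a rank discrepancy of order $2m$.

**Assumption 4.2 (Pearson type of degree $k$).** The target is Archimedean with $\varphi_0\in C^2(0,1)$. There are reals $(\alpha,\beta)\ne(0,0)$ and polynomials $P,Q,R$ of degree at most $k$, with $P>0$ on $(0,1)$, such that
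$$\chi_0=-\frac{\alpha\varphi_0+\beta}{\varphi_0'}\qquad\text{satisfies}\qquad P\chi_0'+Q\chi_0=R\quad\text{on }(0,1).$$

This assumption is used only where stated. Nothing is assumed about the competing copula.

## 5 The Rank-Stein Discrepancy

### 5.1 Why a new operator is needed

**Proposition 5.1.** Let $c_0$ be positive and continuous on $(0,1)^2$, and let $k_{C_0}$ be bounded and $C^\infty$ on $(0,1)^4$. If $C\mapsto\mathrm{CSD}^2(C,C_0)$ is a rank functional, then it vanishes at some copula $C\ne C_0$.

See Appendix A.1 for the proof.

### 5.2 The cycle operator

**Definition 5.2.** Let $\mathcal E=\{V_1<V_2,\ U_2<U_3,\ V_3<V_4,\ U_4<U_1\}$. For bounded measurable $f$ on $[0,1]^3$, put
$$\mathcal Tf(Z_1,\dots,Z_4)=\mathbf 1_{\mathcal E}\,\big[f(U_1,U_3,V_2)-f(U_1,U_3,V_4)\big],$$
and
$$D_{\mathrm{cyc}}(C)=\int_{[0,1]^3}\big(\mathbb E_C\,\mathcal T\mathbf 1_{[0,x]}\big)^2dx .$$

Thus $D_{\mathrm{cyc}}$ is the squared supremum of $\mathbb E_C\mathcal Tf$ over the unit ball of the RKHS with kernel $\prod_i(1-\max(x_i,y_i))$. It is a rank functional of order 11. Indeed, use $Z_1,\dots,Z_4$ and $Z_5,\dots,Z_8$ for the two factors of the square, and take $x=(U_9,U_{10},V_{11})$.

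Put $N(u,u')=\int_0^1p(u,v)q(u',v)\,dv$. Conditioning on $(U_1,V_2,U_3,V_4)$ gives
$$\mathbb E_C\mathcal Tf=\int f(u,u',v)\big[p(u,v)q(u',v)N(u',u)-p(u',v)q(u,v)N(u,u')\big]\,du\,du'\,dv. \tag{1}$$

### 5.3 Operators built from the generator

We use two kinds of functions of $u$ that depend on $C$.

- A function is of *type 0 and degree $m$* if it equals $\mathbb E_C\,h(u;Z_1,\dots,Z_m)$, where $h$ depends only on the order of $u,U_1,\dots,U_m$ and the order of $V_1,\dots,V_m$.
- It is of *type 1 and degree $m$* if it equals $\mathbb E_C[h(Z_0,\dots,Z_m)\mid U_0=u]$ for a rank kernel $h$.

The function $u=\Pr(U_1<u)$ is of type 0 and degree 1. Every function of type 0 is also of type 1. Multiplying by a function of type 0 preserves either type and adds degrees, as one sees by using disjoint observations. If $F$ is of type 1 and degree $m$, then $IF(u)=\mathbb E[h\,\mathbf 1\{U_0<u\}]$ is of type 0 and degree $m+1$. These rules give the following lemma.

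**Lemma 5.3.** If $F$ is of type 1 and degree $m$, then $\int_0^1F$ is a rank functional of order $m+1$. Moreover,
$$\|F\|_*^2:=\int_0^1(IF)^2$$
is a rank functional of order $2m+3$, and it vanishes if and only if $F=0$ a.e.

When $F$ vanishes at the target, $g\mapsto g(U_0)h$ is a Stein operator, and $\|F\|_*$ is its kernel discrepancy.

For a polynomial $\pi$ and any copula, define
$$A[\pi](u)=\int_0^1\pi(C(u,v))\,p(u,v)\,q(u,v)\,dv,\qquad A_j=A[w^j].$$
The function $A_j$ is of type 1 and degree $j+1$. Its kernel is the indicator that $V_0<V_1$, $U_1<U_0$, and $U_i<U_0$, $V_i<V_1$ for $2\le i\le j+1$.

**Lemma 5.4.** Let $C$ be associative.

(a) For almost every $u$, we have $A[\pi](u)=a(u)^{-1}\int_\ell^u\pi a$ on a block $(\ell,r)$, and $A[\pi](u)=0$ off the blocks. We use this version from now on.

(b) The function $u+\kappa(u)$ is nondecreasing, and $0\le\kappa(u)\le1-u$.

(c) $I(\pi\kappa)=\kappa A[\pi]+IA[\pi]$. In particular, $\int_0^1\pi\kappa=\int_0^1A[\pi]$.

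(d) If $C_0$ is Archimedean and $A_0^C=A_0^{C_0}$ a.e., then $C=C_0$.

The proof is in Appendix A.2.

Parts (a) and (c) turn a linear integral equation for $a$ or $\kappa$ into a relation in which $a(u)$ or $\kappa(u)$ is the only factor not expressed through ranks. Integrating the equation once more gives a second such relation. A $2\times2$ determinant then eliminates that factor.

## 6 Theoretical Properties

### 6.1 Associativity

**Theorem 6.1.** A copula $C$ is associative if and only if $D_{\mathrm{cyc}}(C)=0$.

The proof is in Appendix A.3. Its main difficulty is that $p$ and $q$ may vanish on large sets when $C$ is singular.

### 6.2 Existence of rank discrepancies

**Theorem 6.2.** Under Assumption 4.2, $C_0$ has a rank discrepancy of order $12k+23$.

The proof is in Appendix A.4. For the classical families the discrepancy can be written down in full. Put $B=uA_0-A_1$ and define $F$ as follows.

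| Target | $F$ |
|---|---|
| Clayton, $\theta\ge-1$ | $(\theta+2)A_0-u$ |
| Ali–Mikhail–Haq, $-1\le\theta<1$ | $6(1-\theta+\theta u)A_0-3(1-\theta)u-2\theta u^2$ |
| Frank, $\theta\ne0$ | $u(1-\theta A_0)-2(A_0-\theta B)$ |
| Joe, $\theta\ge1$ | $u(3-u)\big(1-u+(2-\theta)A_0\big)-3(2-u)\big((1-u)A_0+(3-\theta)B\big)$ |
| Gumbel, $\theta>1$ | $(u-2A_0)\big(\frac{u^3}{6\theta}+3IA_1-2u\,IA_0\big)-(3A_1-2uA_0)\big(\frac{u^2}{2\theta}-2IA_0\big)$ |

Independence is the Clayton case $\theta=0$.

**Theorem 6.3 (Eleven observations).** For the first four families, $D_{\mathrm{cyc}}+\|F\|_*^2$ is a rank discrepancy of order 11. For the Gumbel family, the same holds for
$$D_{\mathrm{cyc}}+\|F\|_*^2+\sum_{j=0}^2\Big(\int_0^1A_j-\frac1{\theta(j+2)^2}\Big)^2 .$$

The proof is in Appendix A.5.

Starr (2009, Theorem 1.1) showed that Mallows permutations of size $n$ with parameter $1-\theta/n$ converge to a permuton. Its density is that of the Frank copula with parameter $\theta$. Hence Theorem 6.3 has the following consequence.

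**Corollary 6.4.** Every Mallows permuton is determined, among all permutons, by its pattern densities of length 11.

### 6.3 Generators with no rank discrepancy

**Theorem 6.5.** Let $\xi_1,\xi_2,\dots$ be independent and uniform on $(0,1)$, and put $w_j=\xi_j\prod_{i<j}(1-\xi_i)$. Almost surely, the Archimedean copula with $\psi(t)=\sum_{j\ge1}w_je^{-jt}$ has no rank discrepancy of any order. Also, the order in Theorem 6.2 cannot be bounded independently of $k$.

The proof, in Appendix A.6, is a dimension count in the spirit of Lovász and Szegedy (2011).

### 6.4 Statistical guarantees

**Proposition 6.6.** Let $D$ be a rank discrepancy of order $m$ for $C_0$, with symmetric kernel $h$.

(a) For copulas $C_n$, we have $D(C_n)\to0$ if and only if $C_n\to C_0$ uniformly.

(b) For $n\ge m$ observations with copula $C$ and any continuous margins, the U-statistic with kernel $h$ is unbiased for $D(C)$. Under $C_0$ it is $O_P(1/n)$.

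(c) Suppose we observe $n$ independent groups of $m$ i.i.d. points. All groups have copula $C$, but each has its own unknown continuous margins. Reject when the average of $h$ over the groups exceeds $\|h\|_\infty\sqrt{2\log(1/\varepsilon)/n}$. This test has level at most $\varepsilon$, and its Type II error decays exponentially at every $C\ne C_0$.

The proof is in Appendix A.7. In particular, a Gumbel null can be tested consistently against all copulas even when the margins change after every eleventh observation.

## 7 Examples

The table checks Assumption 4.2 for the first 21 families of Nelsen (2006, Table 4.1) and for the two-parameter BB1 family. We write $\bar w=1-w$ and give $\chi_0$ up to a constant factor.

| No. | $\varphi_0(w)$ | $(\alpha,\beta)$ | $\chi_0$ |
|---|---|---|---|
| 1 (Clayton) | $(w^{-\theta}-1)/\theta$ | $(0,1)$ | $w^{\theta+1}$ |
| 2 | $\bar w^\theta$ | $(1,0)$ | $\bar w$ |
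| 3 (AMH) | $\log((1-\theta\bar w)/w)$ | $(0,1)$ | $w(1-\theta\bar w)$ |
| 4 (Gumbel) | $(-\log w)^\theta$ | $(1,0)$ | $w\log w$ |
| 5 (Frank) | $-\log\frac{e^{-\theta w}-1}{e^{-\theta}-1}$ | $(0,1)$ | $e^{\theta w}-1$ |
| 6 (Joe) | $-\log(1-\bar w^\theta)$ | $(0,1)$ | $\bar w^{1-\theta}-\bar w$ |
| 7 | $-\log(1-\theta\bar w)$ | $(0,1)$ | $1-\theta\bar w$ |
| 8 | $\bar w/(\bar w+\theta w)$ | $(0,1)$ | $(\bar w+\theta w)^2$ |
| 9 | $\log(1-\theta\log w)$ | $(0,1)$ | $w-\theta w\log w$ |
| 10 | $\log(2w^{-\theta}-1)$ | $(0,1)$ | $2w-w^{\theta+1}$ |
| 11 | $\log(2-w^\theta)$ | $(0,1)$ | $2w^{1-\theta}-w$ |
| 12, 14, BB1 | $(w^{-\theta}-1)^\delta$ | $(1,0)$ | $w-w^{\theta+1}$ |
| 13 | $(1-\log w)^\theta-1$ | $(1,1)$ | $w-w\log w$ |
| 15 | $(1-w^{1/\theta})^\theta$ | $(1,0)$ | $w^{1-1/\theta}-w$ |
| 16 | $(1+\theta/w)\bar w$ | $(0,1)$ | $w^2/(\theta+w^2)$ |
| 17 | $-\log\frac{(1+w)^{-\theta}-1}{2^{-\theta}-1}$ | $(0,1)$ | $(1+w)^{\theta+1}-(1+w)$ |
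| 18 | $e^{-\theta/\bar w}$ | $(1,0)$ | $\bar w^2$ |
| 19 | $e^{\theta/w}-e^\theta$ | $(1,e^\theta)$ | $w^2$ |
| 20 | $\exp(w^{-\theta})-e$ | $(1,e)$ | $w^{\theta+1}$ |
| 21 | $1-(1-\bar w^\theta)^{1/\theta}$ | $(1,-1)$ | $\bar w^{1-\theta}-\bar w$ |

Family 16 has $k=2$, with $P=\theta+w^2$. All the others have $k\le1$, with $P\in\{1,w,1-w,1+w\}$. So order 47 suffices for the whole table, at all admissible parameter values.

## 8 Conclusion and Future Work

The commonly used Archimedean copulas have Stein discrepancies that ranks estimate exactly, while a randomly chosen frailty copula has none. The construction has two stages. The cycle operator reduces the competitors to associative copulas, and a differential equation for the generator identifies the target among them.

We do not claim that 11 is the least possible order, and we have not studied finite-sample power. Assumption 4.2 is only a sufficient condition, and we have not treated Nelsen's family 22. A full classification of the generators that have a rank discrepancy remains open, as does the same question for Gaussian copulas.

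## Impact Statement

This work is theoretical. Its tests are consistent against each fixed alternative, but they may need many observations to detect departures confined to the extreme tails.

## Appendix A Proofs

### A.1 Proof of Proposition 5.1

Suppose that $\mathrm{CSD}^2(C,C_0)=\mathbb E_Ch$ for a symmetric rank kernel $h$ of order $m\ge2$. Let $\Pi$ be the independence copula. For $f\in C_c^\infty((0,1)^2)$, let $\nu_f$ be the signed measure with density $\partial_u\partial_vf$. Its margins vanish, so $\Pi+t\nu_f$ and $C_0+t\nu_f$ are copulas for small $t$.

Comparing coefficients of $t^2$ along $\Pi+t\nu_f$ gives
$$\iint k_{C_0}\,d\nu_f\,d\nu_f=\binom m2\iint h_2\,d\nu_f\,d\nu_f,\qquad h_2(z,z')=\mathbb E_\Pi h(z,z',Z_3,\dots,Z_m).$$
Write $\partial=\partial_u\partial_v\partial_{u'}\partial_{v'}$. By polarization, $\partial k_{C_0}=\binom m2\partial h_2$ as distributions.

The function $h_2$ is a polynomial on each of the four regions determined by the signs of $u-u'$ and $v-v'$. Hence so is $\partial k_{C_0}$. Since $\partial k_{C_0}$ is $C^\infty$, the four polynomials have the same Taylor series at a point with $z=z'$, so they coincide.

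Choose $f\ne0$ orthogonal to all polynomials up to the degree of $\partial k_{C_0}$. Then
$$\mathrm{CSD}^2(C_0+t\nu_f,C_0)=t^2\iint\partial k_{C_0}(z,z')f(z)f(z')\,dz\,dz'=0.\qquad\square$$

### A.2 Proof of Lemma 5.4

(a) Off the blocks, $V=U$ almost surely, so $p(u,v)=0$ for $v<u$. Also $C(u,v)=u$ for $v\ge u$, so $q(u,v)=0$ for a.e. $v>u$. Thus $A[\pi]=0$.

For $u\in J=(\ell,r)$, the same reasoning shows that only $v\in J$ contribute. On $\{C=\ell\}$ we have $q=0$ a.e. On $J^2\cap\{C>\ell\}$ we have $\varphi(C)=\varphi(u)+\varphi(v)$. The level curves there are Lebesgue null, and $\varphi$ is differentiable off a countable set. Hence
$$p=a(C)/a(u),\qquad q=a(C)/a(v)\qquad\text{a.e.} \tag{2}$$
The substitution $w=C(u,v)$, $dw=q\,dv$ gives the formula.

(b) On $J$ we have $d\kappa=\varphi\,da-du$, so $u+\kappa$ is nondecreasing there. Convexity and $\varphi(r)=0$ give $\kappa\le r-u$. So $u+\kappa$ maps $J$ into $[\ell,r]$, and it is the identity off the blocks.

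(c) On $J$, the function $\kappa A[\pi]=\varphi\int_\ell^u\pi a$ is locally absolutely continuous, with bounded derivative $\pi\kappa-A[\pi]$. It tends to zero at both ends of $J$, because $|A[\pi]|\le\|\pi\|_\infty(u-\ell)$ and $\kappa\le r-u$. Integrate and sum over the blocks.

(d) The function $A_0^{C_0}=Ia_0/a_0$ is bounded away from zero on compact subsets of $(0,1)$. So the blocks of $C$ cover almost all of $(0,1)$. Since $A_0\le u-\ell$, no block has $\ell>0$. The only block is therefore $(0,1)$. Now $(\log Ia)'=1/A_0$ determines $a$ up to a factor. $\square$

### A.3 Proof of Theorem 6.1

By (1), $D_{\mathrm{cyc}}(C)=0$ is equivalent to $\mathbb E_C\mathcal Tf=0$ for all $f$. It is also equivalent to
$$p(u,v)q(u',v)N(u',u)=p(u',v)q(u,v)N(u,u')\qquad\text{a.e.} \tag{3}$$

**Step 1: Reduction to one block.** Regard each point outside the blocks as a block of its own, and order all blocks from left to right. Almost surely $U_i$ and $V_i$ lie in the same block. On $\mathcal E$, the blocks of $Z_1,Z_2,Z_3,Z_4,Z_1$ form a nondecreasing sequence. So all four points share a block, which is not a single point. Hence
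$$\mathbb E_C\mathcal Tf=\sum_J|J|^4\,\mathbb E_{C_J}\mathcal Tf_J,$$
where $f_J$ is the rescaled restriction of $f$ to $J^3$. Thus (3) holds for $C$ if and only if it holds for every $C_J$.

For an Archimedean copula, (2) holds a.e. on the whole square if we set $a(0)=0$. Then $a(u)N(u,u')$ is symmetric in $(u,u')$, and (3) follows.

It remains to show that if $C$ satisfies (3) and $C(t,t)<t$ on $(0,1)$, then $C$ is Archimedean.

**Step 2: The lower edge of the conditional laws.** Put
$$\zeta(u)=\inf\{v:p(u,v)>0\},\qquad \nu_s(dv)=q(s,v)\,dv=\Pr(U\le s,\ V\in dv).$$
We claim that for almost every $u$,
$$\nu_{u'}\big([\zeta(u),\zeta(u)+\epsilon)\big)>0\qquad\text{for all }u'>u\text{ and }\epsilon>0. \tag{4}$$

For rational $s$, let $O_s$ be the union of all $\nu_s$-null intervals $[v,v+\epsilon)$. It differs from an open null set by a countable set. Since $\nu_s$ has no atoms, $\nu_s(O_s)=0$. So for almost every $u<s$, the law of $V$ given $U=u$ gives no mass to $O_s$. That law charges every interval $[\zeta(u),\zeta(u)+\epsilon)$, so none of these is $\nu_s$-null. Taking $s\in(u,u')$ proves (4).

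In particular $N(u,u')>0$ for almost every pair $u<u'$. By (3), the function $p(u',\cdot)q(u,\cdot)$ is then a multiple of $p(u,\cdot)q(u',\cdot)$. Therefore
$$p(u,v)q(u',v)p(u',v')q(u,v')=q(u,v)p(u',v)q(u',v')p(u,v')\qquad\text{a.e.}$$
Integrating over $v'$ gives back (3). This form shows that our hypothesis is unchanged when the two coordinates are exchanged.

**Step 3: $p$ and $q$ are positive a.e. on $\Omega=\{C>0\}$.** If $C(u,\zeta(u'))<u$, then $\nu_u$ charges $(\zeta(u'),1]$, so $N(u',u)>0$. For almost every such pair $u<u'$, the measures $p(u,v)\nu_{u'}(dv)$ and $p(u',v)\nu_u(dv)$ are then positive multiples of each other.

By (4), the support of the first measure starts at $\zeta(u)$. The second is equivalent to the restriction of $\nu_u$ to $(\zeta(u'),1]$. Hence, for almost every $u<u'$,
$$C(u,\zeta(u'))<u\quad\Longrightarrow\quad\zeta(u')\le\zeta(u)\ \text{ and }\ C(u,\zeta(u))=C(u,\zeta(u')). \tag{5}$$

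Let $\eta(s)=\operatorname{ess\,inf}_{u'>s}\zeta(u')$. This function is nondecreasing. Also $\eta(s)\le s$, because $V<\eta(s)$ implies $U\le s$ almost surely.

Given $t\in(0,1)$, use $C(t,t)<t$ to choose $s_0<t<s_1$ and $\epsilon>0$ with $C(s_0,s_1+\epsilon)<s_0$. The set of $u'>s_1$ with $\eta(s_1)\le\zeta(u')<s_1+\epsilon$ has positive measure. For such $u'$ and any $u\in(s_0,s_1)$, the premise of (5) holds, since $u-C(u,v)$ is nondecreasing in $u$ and nonincreasing in $v$. So $\zeta\ge\eta(s_1)$ a.e. on $(s_0,s_1)$, and $\eta(s_0)=\eta(s_1)$.

Thus $\eta$ is locally constant, and $\eta(s)\le s$ forces $\eta\equiv0$. For almost every $u$ we may therefore apply (5) with $\zeta(u')$ arbitrarily small. This gives $C(u,\zeta(u))=0$. So $C(u,v)>0$ implies $v>\zeta(u)$, and hence $p(u,v)>0$. Exchanging the coordinates gives $q>0$ a.e. on $\Omega$.

**Step 4: Detailed balance.** Since $\Omega\supset\{u+v>1\}$, Step 3 gives $N>0$ a.e. Put $\varrho(u,u')=N(u,u')/N(u',u)$. By (3),
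$$\varrho(u,u')=\frac{(p/q)(u,v)}{(p/q)(u',v)}$$
for almost every $(u,u',v)$ with $(u,v),(u',v)\in\Omega$. Taking $v$ near 1 shows that $\varrho(u,u')=\varrho(u,u'')/\varrho(u',u'')$ for almost every triple.

Fix a typical $u''$ and put $f_1(u)=\varrho(u,u'')$. On $\Omega$, the ratio $f_1(u)q/p$ is then a.e. a function $f_2(v)$ of $v$ alone. Both $f_1$ and $f_2$ are positive and finite a.e. Off $\Omega$ we have $p=q=0$ a.e. Hence
$$f_2(v)\,p(u,v)=f_1(u)\,q(u,v)\qquad\text{a.e. on }(0,1)^2. \tag{6}$$

Given $u_0>0$, pick a typical $v$ with $q(u_0,v)>0$. Then $f_1(u)\le f_2(v)/q(u_0,v)$ for almost every $u>u_0$. So $f_1$ is essentially bounded on $[u_0,1]$, and the same holds for $f_2$.

**Step 5: Integration.** Put $\varphi_i(u)=\int_u^1f_i$. These functions are locally Lipschitz on $(0,1]$ with a.e. negative derivative. So their inverses $\psi_i$ are locally absolutely continuous.

Consider $\Phi(x,y)=C(\psi_1(x),\psi_2(y))$ on $[0,\varphi_1(0))\times[0,\varphi_2(0))$. It is continuous, and it is locally absolutely continuous on horizontal and vertical lines. Its partial derivatives are $-p/f_1$ and $-q/f_2$. They are bounded by $|\psi_1'(x)|$ and $|\psi_2'(y)|$, so they are locally integrable.

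By (6), $(\partial_x-\partial_y)\Phi=0$ as a distribution. Hence $\Phi(x,y)=\psi(x+y)$ for a nonincreasing $\psi\ge0$. Setting $y=0$ or $x=0$ shows that $\psi$ extends both $\psi_1$ and $\psi_2$. Each $\psi_i$ is positive and tends to zero at the end of its domain. So $\psi_1=\psi_2$, and $\psi$ vanishes beyond their common domain. Therefore $C$ is Archimedean. $\square$

### A.4 Proof of Theorem 6.2

We use the following elementary fact twice.

(∗) Suppose that an interval is cut into $n+1$ subintervals, and that a bounded function $f$ is nonnegative or nonpositive on each. If $f$ is orthogonal to all polynomials of degree at most $n$, then $f=0$ a.e.

To see this, integrate $f$ against a nonzero polynomial of degree at most $n$ with matching signs.

Put $S=R+\alpha P$. Since $\chi_0'=\chi_0a_0'/a_0-\alpha$, Assumption 4.2 says that
$$\chi_0\,(Pa_0'/a_0+Q)=S. \tag{7}$$
If $\alpha=0$ and $R\equiv0$, then $Pa_0'+Qa_0=0$. In that case the assumption also holds with $(\alpha,\beta)=(1,0)$ and $R=-P$. So we may assume that $\alpha\ne0$ or $R\not\equiv0$.

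**Step 1: The discrepancy.** Define
$$\mathcal Vf=Pf+I\big((Q-P')f\big).$$
The function $\chi_0$ is bounded near 0, and $\rho=\mathcal V\chi_0$ is a polynomial with $\rho'=R$. Let $M=2k+3$. Put $\mathcal W_{-1}=\mathcal V$ and $\rho_{-1}=\rho$. For $0\le j\le M$, put $\mathcal W_jf=I(w^j\mathcal Vf)$ and $\rho_j=I(w^j\rho)$.

By Fubini's theorem,
$$\mathcal W_jf=P_jf+\sum_ir_{ji}\,I(\pi_{ji}f)$$
for finitely many polynomials $r_{ji},\pi_{ji}$ with $\deg r_{ji}+\deg\pi_{ji}\le k+j+1$. Here $P_{-1}=P$, and $P_j=0$ for $j\ge0$. For any copula define
$$X_j=P_j+\sum_ir_{ji}A[\pi_{ji}],\qquad H_j=\alpha\sum_ir_{ji}\,IA[\pi_{ji}]-\rho_j.$$
Then $X_j$ is of type 1 and degree at most $k+j+2$, and $H_j$ is of type 0 and degree at most $k+j+3$. Set
$$D=D_{\mathrm{cyc}}+\sum_{-1\le i<j\le M}\|X_iH_j-X_jH_i\|_*^2+\sum_{j=0}^{4k+7}\Big(\int_0^1u^j\big(A_0-A_0^{C_0}\big)\Big)^2 .$$
Each determinant is of type 1 and degree at most $6k+10$. By Lemma 5.3, $D$ is a rank functional of order $12k+23$.

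For associative $C$, put $G_j=\alpha\mathcal W_j\kappa-\rho_j$ on $(0,1)$, and $Y_j=\mathcal W_j(a\mathbf 1_J)$ on each block $J$. Abbreviate $e=G_{-1}$ and $y=Y_{-1}$. For $j\ge0$ we then have $G_j'=u^je$ and $Y_j'=u^jy$ a.e. Lemma 5.4(a) and (c) give
$$Y_j=aX_j,\qquad G_j=\alpha\kappa X_j+H_j,\qquad X_iH_j-X_jH_i=X_iG_j-X_jG_i. \tag{8}$$

At the target, $\mathcal W_j\chi_0=\rho_j$ gives $G_j=-\beta a_0X_j$. So $D(C_0)=0$.

From now on suppose that $D(C)=0$. By Theorem 6.1, $C$ is associative. By (8), $X_iG_j=X_jG_i$ a.e. for all $i,j$.

**Step 2: Local structure.** This step is valid for any $M\ge0$. Let $L$ be a component of the open subset of $(0,1)$ on which $\mathbf G=(G_0,\dots,G_M)\ne0$.

Off the blocks, $X_{-1}=P>0$ and $X_j=0$ for $j\ge0$. So $\mathbf G=0$ a.e. there, and the blocks cover almost all of $L$.

On $L\cap J$ we have $Y_iG_j=Y_jG_i$. So $(Y_0,\dots,Y_M)=c\,\mathbf G$ for a scalar function $c$. Where $G_j\ne0$, the function $c=Y_j/G_j$ is locally Lipschitz, and
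$$c'=u^j(yG_j-Y_je)/G_j^2=0\qquad\text{a.e.}$$
Thus $c$ is constant on $L\cap J$, and $y=ce$ there by right-continuity.

Suppose that $L$ contains the left endpoint $\ell$ of a block. Since $Y_j(\ell+)=0$ for $j\ge0$ and $\mathbf G(\ell)\ne0$, we get $c=0$. Then $y=0$ just to the right of $\ell$. This contradicts $y/a=X_{-1}\to P(\ell)>0$.

So $L$ contains no left endpoint, and therefore $L$ lies in a single block. On that block, as measures,
$$dy=P\,da+Qa\,du,\qquad d\kappa=\varphi\,da-du,\qquad de=\alpha\varphi\,dy-S\,du.$$
Hence
$$y=ce,\qquad (c\alpha\varphi-1)\,de=S\,du\qquad\text{on }L. \tag{9}$$

**Step 3: There is at most one component.** The factor $c\alpha\varphi-1$ has at most one zero in $L$. The polynomial $S$ has at most $k$ zeros or vanishes identically. By (9), $L$ splits into at most $k+2$ intervals on whose interiors $e$ is monotone. So it splits into at most $2k+4=M+1$ intervals on which $e$ has constant sign.

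Suppose that $\sup L<1$. Then $\mathbf G$ vanishes at both ends of $L$, since also $\mathbf G(0)=0$. So $e$ is orthogonal on $L$ to all polynomials of degree at most $M$. By (∗), $e=0$ a.e. on $L$. Then $\mathbf G=0$ on $L$, a contradiction.

Therefore $\{\mathbf G\ne0\}=(u_*,1)$ for some $u_*\in[0,1]$.

**Step 4: The competitor solves the same equation.** On $(u_*,1)$, put $\chi=(c\alpha\varphi-1)a$ and $\gamma=c$. Differentiating $y=ce$ shows that $\chi$ is a smooth solution of
$$P\chi'+Q\chi=\gamma R. \tag{10}$$
It has at most one zero.

On $(0,u_*)$ we have $e=0$ a.e. If $u_*>0$, this forces $\alpha\ne0$, since otherwise $e=-\rho$ would be a nonzero polynomial. So $\chi=\alpha\kappa$ agrees a.e. with a smooth solution of (10) with $\gamma=1$. By the monotonicity in Lemma 5.4(b), it agrees everywhere.

Since $\kappa\ge0$, any zero of $\kappa$ in $(0,u_*)$ is also a zero of $\kappa'$, and hence of $R$. If $R\equiv0$, then (10) is homogeneous, so $\kappa$ has no zero or vanishes identically. In all cases, either $\kappa\equiv0$ on $(0,u_*)$ or $\kappa$ has at most $k$ zeros there.

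Now take any subinterval of $(0,u_*)$ or $(u_*,1)$ on which $\chi\ne0$. It lies in a block, and on it $\chi=(\gamma\alpha\varphi+\text{const})\,a$. So $a$ is continuous there, hence $\varphi$ is $C^1$, and hence $a$ is $C^1$. As in (7),
$$\chi\,(Pa'/a+Q)=\gamma S. \tag{11}$$

**Step 5: Identification.** Remove from $(0,1)$ the point $u_*$ and the isolated zeros of $\chi$, $\chi_0$ and $S$. These are at most $1+(k+1)+1+k$ points, so at most $2k+4$ intervals remain. Put $\Delta=a_0(A_0-A_0^{C_0})$.

On an interval where $\kappa\equiv0$, we have $A_0=0$ and so $\Delta<0$. On any other interval, $A_0'=1-A_0a'/a$. By (7) and (11),
$$\Delta'=a_0A_0\Big(\frac{a_0'}{a_0}-\frac{a'}a\Big)=\frac{a_0A_0\,S\,(\chi-\gamma\chi_0)}{P\chi\chi_0}.$$
The function $\chi-\gamma\chi_0$ solves $Pf'+Qf=0$, so it has no zero or vanishes identically. Hence $\Delta$ is monotone on the interval.

It follows that $(0,1)$ splits into at most $4k+8$ intervals on which $A_0-A_0^{C_0}$ has constant sign. By (∗) and the last sum in $D$, we get $A_0=A_0^{C_0}$ a.e. Lemma 5.4(d) gives $C=C_0$. $\square$

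### A.5 Proof of Theorem 6.3

The five functions $F$ are of type 1, with degrees $1,2,2,3,4$. The integrals $\int_0^1A_j$ with $j\le2$ have order at most 4. By Lemma 5.3, all the stated functionals have order 11. By Theorem 6.1, it suffices to find their zeros among associative copulas.

**Clayton and Ali–Mikhail–Haq.** Here $F=0$ says exactly that $A_0=Ia_0/a_0$. Apply Lemma 5.4(d).

**Frank and Joe.** Use the operator $\mathcal V$ of A.4 with the following data.

- For Frank, $\mathcal Vf=f-\theta If$. Then $\rho=\mathcal Va_0$ is a positive multiple of $u$.
- For Joe, $\mathcal Vf=(1-u)f+(2-\theta)If$. Then $\rho=\mathcal Va_0$ is a positive multiple of $u(2-u)$.

For an Archimedean copula, $aA_0=Ia$ and $aB=I^2a$. So $F=0$ is equivalent to
$$(\mathcal Va)\,I\rho=\rho\,I\mathcal Va. \tag{12}$$
The target satisfies (12).

Conversely, let $C$ be associative with $F=0$ a.e. If $A_0=B=0$, then $F$ equals $u$ or $u(3-u)(1-u)$, which is positive on $(0,1)$. But $A_0$ and $B$ vanish off the blocks and tend to zero at the left end of each block. So the only block is $(0,1)$.

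By (12), $I\mathcal Va/I\rho$ is a constant $c$. Thus $\mathcal V(a-ca_0)=0$. The coefficient of $f$ in $\mathcal Vf$ is positive on $[0,1)$, so Gronwall's inequality gives $a=ca_0$.

**Gumbel.** Here $\kappa_0=-w\log w/\theta$. Use A.4 with
$$(\alpha,\beta)=(1,0),\qquad P=w,\qquad Q=-1,\qquad R=-w/\theta,\qquad M=0.$$
Then $S=\tau w$ with $\tau=1-1/\theta>0$, and
$$e=u\kappa-2I\kappa+\frac{u^2}{2\theta},\qquad F=X_{-1}H_0-X_0H_{-1}.$$
By (8), $F$ vanishes at the target. The three squares vanish there too, by Lemma 5.4(c) and $\int_0^1w^j\kappa_0=1/(\theta(j+2)^2)$.

Conversely, let the functional vanish at an associative $C$. The moments of $\kappa$ of orders $0,1,2$ equal those of $\kappa_0$, and $\kappa(1-)=0$. Therefore
$$e(1-)=0,\qquad G_0(1)=0,\qquad \int_0^1G_0=0.$$
By Lemma 5.4(b), $e$ has bounded variation and jumps only upwards.

Let $L=(s,t)$ be a component of $\{G_0\ne0\}$. By Step 2 of A.4 and (8),
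$$(c\varphi-1)\,de=\tau u\,du,\qquad H_{-1}=(1-c\varphi)\,e\qquad\text{on }L.$$
The function $\varphi$ is Lipschitz on compact subsets of $(s,t]$. So a zero of $c\varphi-1$ in $(s,t]$ would give $e$ infinite variation, and there is no such zero. Hence $G_0$ is strictly convex on $L$ if $c\varphi>1$, and strictly concave if $c\varphi<1$. Since $G_0$ vanishes at both ends of $L$, it has the sign of $1-c\varphi$ on $L$.

Suppose that $G_0<0$ on $L$. Then $e(t-)>0$, and so $H_{-1}(t)<0$. Also $t<1$, because $e(1-)=0$. Since $e(t+)\ge e(t-)>0$, both $e$ and $G_0$ are positive just to the right of $t$. Applying the previous paragraph to the component that starts at $t$ gives $H_{-1}>0$ there. This contradicts the continuity of $H_{-1}$.

Thus $G_0\ge0$, and its zero integral forces $G_0\equiv0$. So $\mathcal V(\kappa-\kappa_0)=0$ a.e., which means that $\kappa-\kappa_0$ is a.e. a multiple of $u$. That multiple is zero because $\int\kappa=\int\kappa_0$. By Lemma 5.4(b), $\kappa=\kappa_0>0$ everywhere on $(0,1)$. So the only block is $(0,1)$, and $(\log\varphi)'=-1/\kappa_0$ gives $C=C_0$. $\square$

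### A.6 Proof of Theorem 6.5

Let $\Lambda$ take the value $j$ with probability $w_j$, and let $E_1,E_2$ be independent standard exponentials, independent of $\Lambda$. The copula is the law of $(\psi(E_1/\Lambda),\psi(E_2/\Lambda))$ (Marshall and Olkin, 1988). Its patterns can therefore be read from a sample of $(E_1/\Lambda,E_2/\Lambda)$, whose law is linear in $w$.

Fix $m$, let $n=m!+1$, and condition on $(\xi_j)_{j>n}$. The pattern probabilities of length $m$ form a polynomial map from $(\xi_1,\dots,\xi_n)\in(0,1)^n$ to $\mathbb R^{m!}$. Off a null set, its Jacobian has maximal rank. That rank is locally constant there and less than $n$. By the constant rank theorem, the fibre through such a point contains other points.

Different points give different copulas. Indeed, the copula determines the law of $\Lambda$ up to scale, and the smallest atom is always 1. So almost surely the patterns of length $m$ do not determine the copula. Intersecting over $m$ proves the first claim.

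For the second claim, take $a_0=1+c_1w+\dots+c_{k+1}w^{k+1}$ with all $c_j>0$. These functions define distinct Archimedean copulas. Each satisfies Assumption 4.2 with $(\alpha,\beta)=(0,1)$, $P=1$, $Q=0$ and $R=a_0'$. Their pattern probabilities of length $m$ depend continuously on $(c_j)$. If $k\ge m!$, invariance of domain shows that this dependence is not injective. $\square$

### A.7 Proof of Proposition 6.6

(a) A rank kernel is bounded, and it is almost surely continuous under every copula. So $D$ is continuous on the compact space of copulas, and its only zero is $C_0$.

(b) Unbiasedness holds because ranks do not depend on the margins. For bounded $g$ with $\mathbb E_{C_0}g=0$ and small $|t|$, the law $(1+tg)\,dC_0$ has continuous margins. The mean of $h$ under this law is nonnegative and vanishes at $t=0$, so its derivative at $t=0$ is zero. Hence $\mathbb E_{C_0}[h\mid Z_1]=0$. The U-statistic is therefore degenerate, with variance $O(n^{-2})$.

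(c) The group values of $h$ are i.i.d. and bounded, with mean $D(C)$. Both claims follow from Hoeffding's inequality. $\square$

## Appendix B Extension to Higher Dimensions

Rank functionals and rank discrepancies are defined in the same way for $d$-variate copulas.

**Theorem B.1.** Let $C_0$ be a $d$-variate Archimedean copula whose bivariate margin $C_0^{(2)}$ has a rank discrepancy $D$ of order $m$. Then $C_0$ has a rank discrepancy of order $\max(m,d+9)$. If $C_0$ has full support, it has one of order $\max(m,11)$.

Full support holds whenever $\psi$ is completely monotone. So these members of the five classical families have order 11 in every dimension.

*Proof.* For a $d$-variate copula $C$, let $C_{i,i+1}$ be its margin on coordinates $i,i+1$, and let $C_{\ge i}$ be its margin on coordinates $i,\dots,d$. Fix $i\le d-2$. Write coordinates $i$, $i+1$ and $(i+2,\dots,d)$ of an observation as $U$, $V$ and $W$. Define
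$$\mathcal T_zf=\mathbf 1_{\mathcal E}\big[\mathbf 1\{W_1\le z\}f(U_1,U_3,V_2)-\mathbf 1\{W_4\le z\}f(U_1,U_3,V_4)\big].$$

Let $p_z$ and $q_z$ be the partial derivatives of $C_{\ge i}(u,v,z)$ in $u$ and $v$. As in (1), $\mathbb E_C\mathcal T_zf$ is the integral of $f$ against
$$p_z(u,v)q(u',v)N(u',u)-p(u',v)q_z(u,v)N(u,u'),$$
where $p,q,N$ belong to $C_{i,i+1}$. If $C_{i,i+1}=C_0^{(2)}$, then by (2) this expression equals
$$a_0(u)N(u,u')\,p(u',v)\Big[\frac{p_z(u,v)}{a_0(v)}-\frac{q_z(u,v)}{a_0(u)}\Big].$$
The prefactor is positive a.e. on $\{u'+v>1\}$. So $\mathbb E_C\mathcal T_zf=0$ for all $f$ if and only if $a_0(u)p_z=a_0(v)q_z$ a.e.

As in Step 5 of A.3, the last condition says that $C_{\ge i}(u,v,z)$ depends on $(u,v)$ only through $\varphi_0(u)+\varphi_0(v)$. Comparing $(u,v)$ with $(1,C_0^{(2)}(u,v))$, this is equivalent to
$$C_{\ge i}(u,v,z)=C_{\ge i+1}\big(C_0^{(2)}(u,v),z\big). \tag{13}$$
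When $C_0^{(2)}(u,v)=0$, both sides are zero. The target satisfies (13).

Suppose that $C_0$ has full support, and put
$$D_i(C)=\int\big(\mathbb E_C\mathcal T_z\mathbf 1_{[0,x]}\big)^2\,dx_1\,dx_2\,dC_{\ge i+1}(x_3,z).$$
One observation supplies $(x_3,z)$, so $D_i$ has order 11. The functional
$$\sum_{i=1}^{d-1}D(C_{i,i+1})+\sum_{i=1}^{d-2}D_i(C)$$
is nonnegative and vanishes at $C_0$.

Suppose that it vanishes at $C$. Then $C_{i,i+1}=C_0^{(2)}$ for all $i$. We show by downward induction that $C_{\ge i}$ is the corresponding margin of $C_0$, starting from $i=d-1$. If this holds for $i+1$, then $C_{\ge i+1}$ has full support. The integrand of $D_i$ is continuous in $(x,z)$, so it vanishes everywhere. Hence (13) holds for all $z$, which proves the claim for $i$. At $i=1$ we obtain $C=C_0$.

Without full support, integrate over $(x,z)$ with respect to Lebesgue measure instead. This uses at most $d+1$ extra observations, so $D_i$ has order $d+9$, and the same induction applies. $\square$
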